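# A short convergence proof for the inexact Augmented Lagrangian method for equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, direct proof of the theorem of Iusem and Nasri on the convergence of their inexact Augmented Lagrangian method for finite dimensional equilibrium problems with convex inequality constraints. The proof compares the current iterate with a solution at their midpoint, and uses no auxiliary algorithm. We keep the usual convexity and semicontinuity assumptions, Slater's condition, the existence of solutions and the boundedness of the regularization parameters. Of the two generalized monotonicity hypotheses in the original theorem, one is removed and the other is needed only at midpoints.

**Keywords:** Augmented Lagrangian method, Equilibrium problem, Fejér convergence, Inexact solutions.

## 1 Introduction

Take convex functions $h_i:\mathbb R^n\to\mathbb R$ $(1\le i\le m)$, write $h=(h_1,\dots,h_m)$, and put

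$$K=\{x\in\mathbb R^n: h(x)\le 0\},\tag{1}$$

where inequalities between vectors are componentwise. Throughout the paper, $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ has the following properties.

P1: $f(x,x)=0$ for every $x\in\mathbb R^n$.

P2: $f(x,\cdot)$ is convex for every $x\in\mathbb R^n$.

P3: $f(\cdot,y)$ is upper semicontinuous for every $y\in\mathbb R^n$.

A point $x^*\in K$ solves the equilibrium problem $\mathrm{EP}(f,K)$ when $f(x^*,y)\ge0$ for all $y\in K$, and $S(f,K)$ stands for the set of such points. Convex programs, variational inequalities and Nash games can be written in this form (see [1]).

Augmented Lagrangian methods go back to Hestenes [6] and Powell [12]. Rockafellar [14] analyzed their proximal version for convex programs by identifying it with a proximal point method. Humes, Silva and Svaiter [7] allowed relative errors in the subproblems, building on the hybrid proximal methods of Solodov and Svaiter, such as [15]. Iusem and Nasri [9] introduced the corresponding method for $\mathrm{EP}(f,K)$, called IALEM. See also [11] for variational inequalities, and [4] for a related method for quasi-equilibrium problems.

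The main result of [9], Theorem 3.12, uses two further hypotheses.

P4: For some $\theta\ge0$, $f(x,y)+f(y,x)\le\theta\|x-y\|^2$ for all $x,y\in\mathbb R^n$.

P4'': $\sum_\ell t_\ell f\big(x^\ell,\sum_k t_kx^k\big)\le0$ for every convex combination $\sum_k t_kx^k$ of points of $\mathbb R^n$.

It states that IALEM converges to a primal-dual solution if P1–P4, P4'' and Slater's condition hold, $S(f,K)\neq\emptyset$, and the regularization parameters lie in an interval $(\theta,\bar\gamma]$.

The proof in [9] builds a second equilibrium problem on $\mathbb R^n\times\mathbb R^m_+$ and checks that it inherits all the hypotheses. It then shows by induction, through KKT systems and a uniqueness theorem, that IALEM reproduces a proximal method for the second problem. Convergence of that method is imported from the Banach space theory in [10].

Another natural route follows [7]: attach a primal-dual operator to the problem, prove that it is maximal monotone, identify the iteration, and apply [15]. The relevant operator comes from the diagonal subdifferential of $f$, whose maximal monotonicity was proved in [8] for continuous $f$ which are concave in the first argument and satisfy P1–P2.

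Our proof needs no second problem, no operator and no convergence theorem for another method. In place of P4 and P4'' we assume only:

M: $f\big(x,\frac{x+y}2\big)+f\big(y,\frac{x+y}2\big)\le0$ for all $x,y\in\mathbb R^n$.

This is P4'' for two points with equal weights. The parameters may then lie anywhere in $(0,\bar\gamma]$. We show that each iterate satisfies a perturbed form of the inequality which characterizes primal-dual solutions. Adding the perturbed and unperturbed inequalities at a midpoint shows that the distance to each primal-dual solution cannot increase.

Two ingredients are borrowed. Reading a multiplier step as the exact optimality condition of a perturbed problem is an idea of Rockafellar [14]. The identity (13) below, and the Fejér argument based on it, come from Solodov and Svaiter [15] (see also Lemma 2.9 in [16]). What we add is the direct derivation of (8) and the midpoint step, which replace the reduction in [9] and the theory behind it.

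Section 2 recalls the algorithm, and Section 3 contains the proof. Section 4 treats the linearized variant for differentiable data. Section 5 comments on the hypotheses.

## 2 The Augmented Lagrangian method

We use the same form of Slater's condition as [9].

CQ: There is $w\in K$ such that $h_i(w)<0$ whenever $h_i$ is not affine.

For $a\in\mathbb R^m$, let $a_+$ be the vector with components $\max\{0,a_i\}$. The method of [9] can be written as follows.

**Algorithm IALEM**

1. Choose a bounded sequence $\{\gamma_j\}$ of positive numbers, $\sigma\in(0,1)$, and $(x^0,\lambda^0)\in\mathbb R^n\times\mathbb R^m_+$.

2. At iteration $j$, define the convex function
$$p_j(x)=\frac{\gamma_j}2\left\|\left(\lambda^j+\frac{h(x)}{\gamma_j}\right)_+\right\|^2.$$
Find $\tilde x^j,e^j\in\mathbb R^n$ such that $\tilde x^j$ solves $\mathrm{EP}(\widetilde{\mathcal L}^e_j,\mathbb R^n)$, where
$$\widetilde{\mathcal L}^e_j(x,y)=f(x,y)+p_j(y)-p_j(x)+\langle\gamma_j(x-x^j)-e^j,\,y-x\rangle,\tag{2}$$
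and
$$\|e^j\|\le\sigma\gamma_j\|\tilde x^j-x^j\|.\tag{3}$$

3. Set
$$\lambda^{j+1}=\left(\lambda^j+\frac{h(\tilde x^j)}{\gamma_j}\right)_+,\qquad x^{j+1}=\tilde x^j-\frac{e^j}{\gamma_j}.\tag{4}$$

4. Stop if $(\tilde x^j,\lambda^{j+1})=(x^j,\lambda^j)$.

The difference $p_j(y)-p_j(x)$ is the sum of the terms $s_i$ in [9]. We abbreviate

$$z^j=(x^j,\lambda^j),\qquad \tilde z^j=(\tilde x^j,\lambda^{j+1}),\qquad (u^j,v^j)=\gamma_j(z^j-z^{j+1}).$$

Since $z^{j+1}-\tilde z^j=(-e^j/\gamma_j,0)$, the test (3) gives

$$\|z^{j+1}-\tilde z^j\|\le\sigma\|z^j-\tilde z^j\|.\tag{5}$$

## 3 Convergence analysis of IALEM

Recall that a finite convex function on $\mathbb R^n$ is continuous and has a subgradient at every point. Apart from this, we quote three classical facts.

- *Sum rule* ([13], Theorem 23.8). The subdifferential of a finite sum of finite convex functions on $\mathbb R^n$ is the sum of their subdifferentials.
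- *Lagrange multipliers* ([13], Theorem 28.2). If CQ holds and $g:\mathbb R^n\to\mathbb R$ is convex and nonnegative on $K$, then there is $\lambda\in\mathbb R^m_+$ such that $g+\langle\lambda,h\rangle\ge0$ on $\mathbb R^n$.
- *Ky Fan's inequality* [5]. If $B\subset\mathbb R^n$ is nonempty, compact and convex, and $g$ satisfies P1–P3, then $\mathrm{EP}(g,B)$ has a solution.

The first two serve only to describe the points we are looking for, and the third only to show that Step 2 can be carried out. We begin with the notion of primal-dual solution used in [9].

**Definition 3.1.** Let $F_x=f(x,\cdot)$. A pair $(x^*,\lambda^*)\in K\times\mathbb R^m_+$ is *optimal* if $\lambda_i^*h_i(x^*)=0$ for all $i$ and
$$0\in\partial F_{x^*}(x^*)+\sum_{i=1}^m\lambda_i^*\partial h_i(x^*).$$

**Proposition 3.2.** *A pair $(x^*,\lambda^*)\in\mathbb R^n\times\mathbb R^m_+$ is optimal if and only if*

$$h(x^*)\le0\quad\text{and}\quad f(x^*,y)+\langle\lambda^*,h(y)\rangle\ge0\quad\forall y\in\mathbb R^n.\tag{6}$$

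*In that case $x^*\in S(f,K)$. If CQ holds and $S(f,K)\ne\emptyset$, then an optimal pair exists.*

*Proof.* By the sum rule, the inclusion in Definition 3.1 says that $x^*$ minimizes $F_{x^*}+\langle\lambda^*,h\rangle$. For an optimal pair the minimum value is $0$, so (6) holds. Conversely, $y=x^*$ in (6) forces $\lambda_i^*h_i(x^*)=0$ for all $i$, and then (6) says that $x^*$ is a minimizer.

Taking $y\in K$ in (6) gives $x^*\in S(f,K)$. The last assertion is the multiplier theorem for $g=F_{x^*}$, with $x^*\in S(f,K)$. □

Next we check that the algorithm is well defined, by the standard device of truncating to a large ball (cf. [1], [3]). The convergence argument does not use this result.

**Proposition 3.3.** *Under M, the problem $\mathrm{EP}(\widetilde{\mathcal L}^e_j,\mathbb R^n)$ has exactly one solution for each $e^j\in\mathbb R^n$. In particular, Step 2 can always be carried out, for instance with $e^j=0$.*

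*Proof.* Put $a=x^j+e^j/\gamma_j$ and $\varphi(x,y)=f(x,y)+p_j(y)-p_j(x)$, so that
$$\widetilde{\mathcal L}^e_j(x,y)=\varphi(x,y)+\gamma_j\langle x-a,y-x\rangle.$$
As $p_j$ is finite and convex, $\varphi$ satisfies P1–P3 and M. Let $\xi$ be a subgradient of $\varphi(a,\cdot)$ at $a$, and let $B$ be a closed ball centered at $a$ with radius greater than $\|\xi\|/\gamma_j$.

Ky Fan's inequality provides a solution $x$ of $\mathrm{EP}(\widetilde{\mathcal L}^e_j,B)$. Testing it at $y=(x+a)/2$ and using M, we get
$$\frac{\gamma_j}2\|x-a\|^2\le\varphi(x,y)\le-\varphi(a,y)\le\frac12\|\xi\|\,\|x-a\|.$$
Thus $x$ is interior to $B$. It is therefore a local, hence global, minimizer of the convex function $\widetilde{\mathcal L}^e_j(x,\cdot)$, with value $0$. So $x$ solves the problem on $\mathbb R^n$.

If $x'$ is also a solution, then at $y=(x+x')/2$ property M gives
$$0\le\widetilde{\mathcal L}^e_j(x,y)+\widetilde{\mathcal L}^e_j(x',y)\le-\frac{\gamma_j}2\|x-x'\|^2,$$
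so $x'=x$. □

We come to the convergence argument. Its first step says that $\tilde z^j$ satisfies (6) up to the perturbation $(u^j,v^j)$.

**Proposition 3.4.** *At every iteration of IALEM,*

$$h(\tilde x^j)+v^j\le0,\tag{7}$$

$$f(\tilde x^j,y)+\langle\lambda^{j+1},h(y)+v^j\rangle\ge\langle u^j,y-\tilde x^j\rangle\quad\forall y\in\mathbb R^n.\tag{8}$$

*Proof.* By the definition of $v^j$,

$$\lambda^j+\frac{h(x)}{\gamma_j}=\lambda^{j+1}+\frac{h(x)+v^j}{\gamma_j}\quad\forall x\in\mathbb R^n.\tag{9}$$

At $x=\tilde x^j$ the left side is at most $\lambda^{j+1}$ by (4), which proves (7).

Fix $y$, and put $d=h(y)+v^j$ and $y_t=(1-t)\tilde x^j+ty$ for $t\in(0,1]$. Convexity of $h$ and (7) give $h(y_t)+v^j\le td$. Since $a\le b$ implies $\|a_+\|\le\|b\|$, it follows from (9) and (4) that

$$p_j(y_t)-p_j(\tilde x^j)\le\frac{\gamma_j}2\left(\Big\|\lambda^{j+1}+\frac{td}{\gamma_j}\Big\|^2-\|\lambda^{j+1}\|^2\right)=t\langle\lambda^{j+1},d\rangle+\frac{t^2\|d\|^2}{2\gamma_j}.\tag{10}$$

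Also, $f(\tilde x^j,y_t)\le tf(\tilde x^j,y)$ by P1–P2, and $\gamma_j(\tilde x^j-x^j)-e^j=-u^j$ by (4). Substituting these relations and (10) in (2), we obtain
$$0\le\frac1t\,\widetilde{\mathcal L}^e_j(\tilde x^j,y_t)\le f(\tilde x^j,y)+\langle\lambda^{j+1},d\rangle-\langle u^j,y-\tilde x^j\rangle+\frac{t\|d\|^2}{2\gamma_j}.$$
Letting $t\to0$ gives (8). □

The second step is the comparison at a midpoint.

**Proposition 3.5.** *Under M, every optimal pair $z^*=(x^*,\lambda^*)$ satisfies*

$$\|z^j-z^*\|^2-\|z^{j+1}-z^*\|^2\ge(1-\sigma^2)\|z^j-\tilde z^j\|^2.\tag{11}$$

*Proof.* Take $y=(\tilde x^j+x^*)/2$. Then $f(\tilde x^j,y)+f(x^*,y)\le0$ by M, and $h(y)\le-v^j/2$ by convexity, (6) and (7). Add (8) to the second inequality in (6). Since both multipliers are nonnegative,

$$\tfrac12\langle u^j,x^*-\tilde x^j\rangle\le\langle\lambda^{j+1}+\lambda^*,h(y)\rangle+\langle\lambda^{j+1},v^j\rangle\le\tfrac12\langle v^j,\lambda^{j+1}-\lambda^*\rangle.\tag{12}$$

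In other words, $\langle z^j-z^{j+1},\tilde z^j-z^*\rangle\ge0$. Now (11) follows from (5) and the identity

$$\|z^j-z^*\|^2-\|z^{j+1}-z^*\|^2=2\langle z^j-z^{j+1},\tilde z^j-z^*\rangle+\|z^j-\tilde z^j\|^2-\|z^{j+1}-\tilde z^j\|^2.\tag{13}$$

□

It remains to pass to the limit.

**Theorem 3.6.** *Suppose that*

*i) $f$ satisfies P1–P3 and M on $\mathbb R^n\times\mathbb R^n$,*

*ii) $K$ is given by (1), with finite convex $h_i$, and CQ holds,*

*iii) $\{\gamma_j\}\subset(0,\bar\gamma]$ for some finite $\bar\gamma$,*

*iv) $\mathrm{EP}(f,K)$ has solutions.*

*Then every sequence $\{(x^j,\lambda^j)\}$ generated by IALEM either stops at an optimal pair or converges to one. In both cases the primal component of that pair belongs to $S(f,K)$.*

*Proof.* If the algorithm stops at iteration $j$, then $\tilde z^j=z^j$, so $z^{j+1}=z^j$ by (5). Hence $(u^j,v^j)=0$, and (7)–(8) are exactly (6) for the pair $z^j$.

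Suppose that it does not stop. An optimal pair exists by Proposition 3.2, so (11) shows that $\{z^j\}$ is bounded and $\sum_j\|z^j-\tilde z^j\|^2<\infty$. By (5),
$$\|(u^j,v^j)\|\le2\bar\gamma\,\|z^j-\tilde z^j\|\to0.$$
Let $\bar z=(\bar x,\bar\lambda)\in\mathbb R^n\times\mathbb R^m_+$ be the limit of a subsequence of $\{z^j\}$. Along this subsequence $\tilde z^j\to\bar z$ as well. Taking upper limits in (7) and (8), with the help of P3 and the continuity of $h$, we find that $\bar z$ satisfies (6). Thus $\bar z$ is an optimal pair.

By (11) with $z^*=\bar z$, the sequence $\{\|z^j-\bar z\|\}$ is nonincreasing. A subsequence of it tends to $0$, so $z^j\to\bar z$. The last assertion follows from Proposition 3.2. □

Since P4'' implies M and $(\theta,\bar\gamma]\subset(0,\bar\gamma]$, Theorem 3.6 contains Theorem 3.12 of [9].

## 4 The linearized method

Suppose now that all the functions $F_x$ and $h_i$ are differentiable. Algorithm LIALEM of [9] is obtained from IALEM by replacing (2) with its linearization at $y=x$, namely $\langle G_j(x),y-x\rangle$, where

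$$G_j(x)=\nabla F_x(x)+\sum_{i=1}^m\max\left\{0,\lambda^j_i+\frac{h_i(x)}{\gamma_j}\right\}\nabla h_i(x)+\gamma_j(x-x^j)-e^j.$$

Formula (59) of [9] has an extra factor $\gamma_j$ in front of the sum. This factor does not arise when (2) is linearized, and we read it as a misprint.

**Corollary 4.1.** *If all the functions $F_x$ and $h_i$ are differentiable and the hypotheses of Theorem 3.6 hold, then its conclusion holds for LIALEM.*

*Proof.* The vector $G_j(x)$ is the gradient at $y=x$ of the convex function $\widetilde{\mathcal L}^e_j(x,\cdot)$, which vanishes at that point. So each of the two subproblems is solved by $x$ exactly when $G_j(x)=0$, and the two algorithms generate the same sequences. □

This gives the convergence assertion of Theorem 4.2 in [9].

## 5 Final remarks

Our hypotheses are strictly weaker than those of [9]. On $\mathbb R$, the function $f(x,y)=y^4-x^4+(y-x)^4$ satisfies P1–P3. It also satisfies M, because $f(c-d,c)+f(c+d,c)=-12c^2d^2$. However, $f(x,y)+f(y,x)=2(x-y)^4$, so P4 fails for every $\theta$.

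On the other hand, P4 cannot take the place of M. The function $f(x,y)=x(x-y)$ on $\mathbb R$ satisfies P1–P4 with $\theta=1$. For $h\equiv-1$, CQ holds and $S(f,K)=\{0\}$. Yet with $\lambda^0=0$, $\gamma_j=2$ and $e^j=0$, the algorithm gives $x^{j+1}=2x^j$.

The proof allows three further relaxations of Theorem 3.6.

- CQ and hypothesis (iv) serve only to produce an optimal pair, so it suffices to assume that one exists.
- The test (3) enters only through (5), so it may be replaced by $\|e^j\|\le\sigma\gamma_j\|\tilde z^j-z^j\|$.
- Boundedness of $\{\gamma_j\}$ may be replaced by $\sum_j\gamma_j^{-2}=\infty$, the condition of Brezis and Lions [2] for the proximal point method. Indeed, (5) and (11) give $\sum_j\gamma_j^{-2}\|(u^j,v^j)\|^2<\infty$. Hence $(u^j,v^j)\to0$ along a subsequence, and it is enough to take $\bar z$ as a cluster point of $\{z^j\}$ along that subsequence.
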